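\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\Hz}{\mathcal{H}_2}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\AB}{\boldsymbol{A}}
\newcommand{\BB}{\boldsymbol{B}}
\newcommand{\CB}{\boldsymbol{C}}
\newcommand{\DB}{\boldsymbol{D}}
\newcommand{\XB}{\boldsymbol{X}}
\newcommand{\Qa}{\tilde{Q}}
\newcommand{\De}{\Delta}
\newcommand{\eps}{\varepsilon}
\newcommand{\He}{\operatorname{He}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
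\newcommand{\mat}[1]{\begin{pmatrix}#1\end{pmatrix}}
\newcommand{\smat}[1]{\left(\begin{smallmatrix}#1\end{smallmatrix}\right)}
\newcommand{\step}[2]{\par\smallskip\noindent\textbf{Step #1} (\textit{#2}).\ }

\title{A Direct Proof of the Lifted $\Hz$-Gain-Scheduling\\
Synthesis Theorem for Full Block Scalings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $\Hz$-gain-scheduling with constant full block scalings for
time-varying parameters in a polytope. R\"osinger and Scherer have
characterized by linear matrix inequalities when a structured controller
satisfies the analysis conditions for their lifted plant. We give a simpler
proof of this equivalence, with the same bounds on the controller size and an
explicit triangular scheduling function. Necessity is shown for the controller
and the scaling as they are given, without enlarging the former or perturbing
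the latter. The rank conditions of the earlier proof are replaced by the
expansion of two squares, whose cross terms are absorbed by free synthesis
variables.
\end{abstract}

\section{Introduction}

Gain-scheduled controllers for linear fractional representations (LFRs) can be
designed by linear matrix inequalities (LMIs) in two ways. The controller
parameters are either eliminated, as in \citet{packard1994},
\citet{apkarian1995} for $D$-scalings and \citet{scherer2000} for full block
scalings, or they are transformed along the lines of \citet{scherer1997},
\citet{masubuchi1998}. The second route suits the $\Hz$-criterion with its two
coupled inequalities. It is taken in \citet{rs2019} for $D$- and positive real
scalings, and in \citet{wu2026} to get sufficient conditions with $D$-scalings
in discrete time.

This note concerns the synthesis theorem of \citet[Section~4]{rs2020} for full
block scalings. There, the plant is lifted so that the scaling constraint
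becomes a passivity condition, and a triangular structure of the controller
keeps the $\Hz$-norm finite. The proof rests on a structured factorization of
an indefinite scaling, related to that in \citet{scherer2014}. To preserve
strict inequalities, the factor must have full column rank. This is arranged by
enlarging the controller and successively perturbing blocks of the scaling. The
extension to nested systems in \citet{rs2024} uses the same mechanism; see the
proof of Theorem~3 in that paper.

Our contribution is a complete proof of the theorem that needs no such rank
condition. Without it, one still gets quadratic forms which are strictly
negative in the \emph{plant} variables. These are sums of the synthesis
coordinates, and the cross terms in the squares of these sums can be moved into
free synthesis variables. Together with a shift of one Lyapunov block, this
restores strictness. To make the freedom visible, we read the LMIs as scalar
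inequalities for the signals of the open-loop plant. The same reading yields
the controller, with its zero pattern, in one line. The theorem and the lifting
are due to R\"osinger and Scherer; Section~\ref{sec:comp} lists the other
ingredients that we take over.

\medskip\noindent\textbf{Outline.}
Section~\ref{sec:prob} fixes the setting and Section~\ref{sec:syn} states the
theorem. Section~\ref{sec:scalar} derives the scalar form of the LMIs, from
which both implications are proved in Appendix~\ref{app}.

\medskip\noindent\textbf{Notation.}
We write $\Sym^n$ for the real symmetric $n\times n$ matrices, $\He[M]:=M+M^T$,
$\col$ for stacking, $|\cdot|$ for the Euclidean norm and $(\ast)^TPM$ for
$M^TPM$. Given $A_{ij},B_i,C_j,D$ for $i,j=1,2$, put
$f_i:=A_{i1}\xi_1+A_{i2}\xi_2+B_id$ and $e:=C_1\xi_1+C_2\xi_2+Dd$. Then
$\Lc\left(X,R,S,\smat{A_{ij}&B_i\\C_j&D}\right)$ is the symmetric matrix of the
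quadratic form
\[
(\xi_1,\xi_2,d)\mapsto
(\ast)^TX\mat{\xi_1\\f_1}+(\ast)^TR\mat{\xi_2\\f_2}+(\ast)^TS\mat{d\\e},
\]
and $\Lc_{\rm sub}\left(X,R,S,\smat{A_{ij}\\C_j}\right)$ is that of its
restriction to $d=0$. All proofs are algebraic, and $\dot x$ is merely the name
of a vector in them.

\section{Problem formulation}\label{sec:prob}

We first recall the setting of \citet{rs2020}.

\subsection{Plant and controller representations}

Let $\mathbf V\subset\R^{\hat u\times\hat v}$ be a polytope containing $0$. For
a continuous curve $\De$ in $\mathbf V$, the plant is
\begin{equation}\label{orig}
\mat{\dot x\\\hat z\\z_p\\y}=
\mat{A_{11}&\hat A_{12}&B_1^p&B_1\\
\hat A_{21}&\hat A_{22}&\hat B_2^p&\hat B_2\\
C_1^p&\hat C_2^p&D^p&D_1\\
C_1&\hat C_2&D_2&0}\mat{x\\\hat w\\w_p\\u},\qquad \hat w=\De\hat z,
\end{equation}
with $x\in\R^{n^s}$. Its lifted LFR has a channel $w\to z$ of size
$r^s:=\hat u+\hat v$ and reads
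\begin{equation}\label{plant}
\mat{\dot x\\z\\z_p\\y}=
\mat{A_{11}&A_{12}&B_1^p&B_1\\A_{21}&A_{22}&B_2^p&B_2\\
C_1^p&C_2^p&D^p&D_1\\C_1&C_2&D_2&0}\mat{x\\w\\w_p\\u}
:=\left(\begin{array}{c|cc|cc}
A_{11}&\hat A_{12}&0&B_1^p&B_1\\\hline
0&I&0&0&0\\
2\hat A_{21}&2\hat A_{22}&-I&2\hat B_2^p&2\hat B_2\\\hline
C_1^p&\hat C_2^p&0&D^p&D_1\\
C_1&\hat C_2&0&D_2&0\end{array}\right)\mat{x\\w\\w_p\\u}
\end{equation}
with $w=\De_l(\De)z$ and $\De_l(V):=\smat{-I&2V\\0&I}$. A \emph{structured
controller} is given by
\begin{equation}\label{ctrl}
\mat{\dot x_c\\z_1\\z_2\\u}=
\mat{\star&\star&\star&\star\\\star&\star&0&0\\
\star&\star&\star&\star\\\star&\star&0&0}\mat{x_c\\w_1\\w_2\\y},
\qquad
\De_c(V)=\mat{\De^c_{11}(V)&0\\\De^c_{21}(V)&\De^c_{22}(V)},
\end{equation}
and $w_c=\De_c(\De)z_c$ for $w_c:=\col(w_1,w_2)$, $z_c:=\col(z_1,z_2)$. Here
$x_c\in\R^{n^c}$ and $w_i,z_i\in\R^{r_i^c}$. The dimensions, the constant
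matrices $\star$ and the function $\De_c$ on $\mathbf V$ are to be designed. The
zeros in the first matrix say that $u$ and $z_1$ depend on $(x_c,w_1)$ only.

\subsection{Analysis conditions for the lifted system}

Put $x_e:=\col(x,x_c)$, $w_e:=\col(w,w_c)$ and $z_e:=\col(z,z_c)$. Connecting
\eqref{plant} and \eqref{ctrl} through $u$ and $y$ gives a linear map
$(x_e,w_e,w_p)\mapsto(\dot x_e,z_e,z_p)$ with blocks
$\Ac_{ij},\Bc_i,\Cc_j,\Dc$. For $\De_{lc}:=\diag(\De_l,\De_c)$, the scaling class
is
\[
\mathbf P:=\{\Pc\in\Sym^{r^s+r^c_1+r^c_2}\mid
\He[\Pc\De_{lc}(V)]\succ0\text{ for all }V\in\mathbf V\}.
\]
With $P_Z:=\diag(0,Z^{-1})$ and $P_\gamma:=\diag(-\gamma I,0)$, the analysis
inequalities are
\begin{equation}\label{ana}
\begin{aligned}
\Lc_{\rm sub}\left(\smat{-\Xc_1&0\\0&0},\smat{0&\Pc\\\Pc&0},P_Z,
\smat{\Ac_{ij}\\\Cc_j}\right)&\prec0,\\
\Lc\left(\smat{0&\Xc_1\\\Xc_1&0},\smat{0&\Pc\\\Pc&0},P_\gamma,
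\smat{\Ac_{ij}&\Bc_i\\\Cc_j&\Dc}\right)&\prec0.
\end{aligned}
\end{equation}
By definition, they express negative definiteness of the quadratic forms
\begin{equation}\label{Phi}
\Phi_1:=\big(-s_0+2s_2+z_p^TZ^{-1}z_p\big)\big|_{w_p=0},\qquad
\Phi_2:=2s_1+2s_2-\gamma|w_p|^2
\end{equation}
in $(x_e,w_e)$ and $(x_e,w_e,w_p)$, respectively, where
\begin{equation}\label{sa}
s_0=x_e^T\Xc_1x_e,\qquad s_1=x_e^T\Xc_1\dot x_e,\qquad s_2=w_e^T\Pc z_e.
\end{equation}

\subsection{Return to the original system}

The relevance of \eqref{ana} comes from the next result of
\citet[Section~3.4]{rs2020}. It is not used later, but it has a short proof in
terms of \eqref{Phi}.

\begin{prop}\label{prop}
Let \eqref{ana} hold with $\Pc\in\mathbf P$. Then \eqref{ana} also holds for the
interconnection of \eqref{orig} with the same controller, with
$\smat{0&\Pc\\\Pc&0}$ replaced by a symmetric $\hat\Pc$ that satisfies
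$(\ast)^T\hat\Pc\col(\diag(V,\De_c(V)),I)\succ0$ for all $V\in\mathbf V$.
\end{prop}

\begin{proof}
Let $\hat\Pc$ be the matrix of the form
$2\col(\hat w,\hat z,w_c)^T\Pc\col(\hat w,\hat z,z_c)$ in
$(\hat w,w_c,\hat z,z_c)$. Given $(x_e,\hat w,w_c,w_p)$, compute $\hat z$ from the
original loop and insert $w:=\col(\hat w,\hat z)$ into the lifted one. Then $z=w$,
and $\dot x_e,z_c,z_p$ agree in both loops. The original forms are thus obtained
from the lifted ones by an injective substitution and are negative definite.
Next, if $\hat w=V\hat z$ and $w_c=\De_c(V)z_c$, then $v:=\col(\hat w,\hat z,z_c)$
satisfies $\De_{lc}(V)v=\col(\hat w,\hat z,w_c)$. The form of $\hat\Pc$ then equals
$2v^T\Pc\De_{lc}(V)v$, which is positive for $(\hat z,z_c)\neq0$.
\end{proof}

For $\Xc_1\succ0$, $Z\succ0$ and $\tr(Z)<1$, these are the conditions of
\citet{scherer2000} for well-posedness, stability and a squared $\Hz$-norm below
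$\gamma$, provided that the scheduled loop has no feedthrough from $w_p$ to $z_p$.
\citet{rs2020} ensure this by a zero pattern in \eqref{orig}. That pattern plays
no role in what follows.

\section{Synthesis for the lifted system}\label{sec:syn}

The synthesis conditions involve the primal and dual classes
\begin{align*}
\mathbf P_p&:=\{Q\in\Sym^{r^s}\mid\He[Q\De_l(V)]\succ0
\text{ for all }V\in\mathbf V\},\\
\mathbf P_d&:=\{\Qa\in\Sym^{r^s}\mid\He[\Qa\De_l(V)^T]\succ0
\text{ for all }V\in\mathbf V\}.
\end{align*}
As $\De_l$ is affine, both are open sets described by LMIs at the vertices of
$\mathbf V$. The variables are
\begin{equation}\label{var}
X_1,Y_1\in\Sym^{n^s},\qquad \Qa_1\in\mathbf P_d,\qquad Q_2,Q_3\in\mathbf P_p,
\end{equation}
and the unconstrained blocks $\bar K_{ij},\bar L_i,\bar M_j$ in
\begin{equation}\label{KLM}
\renewcommand{\arraystretch}{1.2}
\left(\begin{array}{c|c|c}K_{11}&K_{12}&L_1\\\hline K_{21}&K_{22}&L_2\\\hline
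M_1&M_2&0\end{array}\right):=
\left(\begin{array}{c|cc|c}
\bar K_{11}&\bar K_{12}&\bar K_{13}&\bar L_1\\\hline
\bar K_{21}&\bar K_{22}&Q_2A_{22}&0\\
\bar K_{31}&\bar K_{32}&\bar K_{33}&\bar L_3\\\hline
\bar M_1&\bar M_2&0&0\end{array}\right),
\end{equation}
whose rows have sizes $n^s,r^s,r^s,\dim u$ and whose columns have sizes
$n^s,r^s,r^s,\dim y$. With $X_2:=\mat{Q_2&Q_3}$ and $Y_2:=\mat{\Qa_1&I}$, define the
affine expressions
\begin{equation}\label{bold}
\renewcommand{\arraystretch}{1.2}
\XB:=\mat{Y_1&I\\I&X_1},\qquad
\left(\begin{array}{c|c}\AB_{ij}&\BB_i\\\hline\CB_j&\DB\end{array}\right):=
\left(\begin{array}{cc|c}
A_{ij}Y_j+B_iM_j&A_{ij}&B_i^p\\
K_{ij}&X_i^TA_{ij}+L_iC_j&X_i^TB_i^p+L_iD_2\\\hline
C_j^pY_j+D_1M_j&C_j^p&D^p\end{array}\right).
\end{equation}

\begin{thm}[\citealp{rs2020}]\label{main}
For $\gamma>0$, the following statements are equivalent.
\begin{enumerate}
\item[(i)] There are a structured controller \eqref{ctrl} of some dimensions,
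$\Xc_1\succ0$, $\Pc\in\mathbf P$ and $Z\succ0$ with $\tr(Z)<1$ that satisfy
\eqref{ana}.
\item[(ii)] There are variables \eqref{var}, \eqref{KLM} and $Z\succ0$ with
$\tr(Z)<1$ that satisfy
\begin{equation}\label{syn}
\begin{aligned}
\Lc_{\rm sub}\left(\smat{-\XB&0\\0&0},\smat{0&I\\I&0},P_Z,
\smat{\AB_{ij}\\\CB_j}\right)&\prec0,\\
\Lc\left(\smat{0&I\\I&0},\smat{0&I\\I&0},P_\gamma,
\smat{\AB_{ij}&\BB_i\\\CB_j&\DB}\right)&\prec0.
\end{aligned}
\end{equation}
\end{enumerate}
If they hold, the controller in {\rm(i)} can be chosen with $n^c=n^s$,
$r_1^c=r_2^c=r^s$ and the affine scheduling function \eqref{Dc}.
\end{thm}

A Schur complement for the term with $Z^{-1}$ turns (ii) into finitely many
LMIs. The proof is given in Appendix~\ref{app} and relies only on the lemma of
the next section.

\section{Scalar form of the synthesis inequalities}\label{sec:scalar}

\subsection{Synthesis variables as linear maps}

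Take independent vectors $p,q\in\R^{n^s}$, $a,b,c\in\R^{r^s}$ and $w_p$, and put
\begin{equation}\label{xw}
x:=Y_1p+q,\qquad w:=\Qa_1a+b+c.
\end{equation}
A \emph{policy} is a tuple of linear maps
\begin{equation}\label{pol}
u=u(p,a),\qquad \eta_0=\eta_0(p,a,b,y),\qquad
\eta_1=\eta_1(p,a),\qquad \eta_2=\eta_2(p,a,b,y),
\end{equation}
where $u$ is the control input, $\eta_0\in\R^{n^s}$ and $\eta_1,\eta_2\in\R^{r^s}$.
Given a policy, compute $\dot x,z,z_p,y$ from \eqref{plant} and let
\begin{equation}\label{ss}
\begin{aligned}
s_0&=p^TY_1p+2p^Tq+q^TX_1q,\\
s_1&=p^T\dot x+q^T(X_1\dot x+\eta_0),\\
s_2&=a^Tz+b^T(Q_2z+\eta_1)+c^T(Q_3z+\eta_2).
\end{aligned}
\end{equation}
We call the policy \emph{feasible} if the forms \eqref{Phi} built from \eqref{ss}
are negative definite in $(p,q,a,b,c)$ and $(p,q,a,b,c,w_p)$, respectively.

\begin{lem}\label{lem}
Fix the matrices \eqref{var} and $Z\succ0$. Then \eqref{syn} holds for some choice
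of \eqref{KLM} iff there is a feasible policy.
\end{lem}

\begin{proof}
Let $v_1:=p$, $v_2:=\col(a,b)$, $\xi_1:=\col(v_1,q)$ and $\xi_2:=\col(v_2,c)$, so that
$x=Y_1v_1+q$ and $w=Y_2v_2+c$. With \eqref{KLM} we associate
\[
u:=M_1v_1+M_2v_2,\qquad
\eta_0:=F_{11}v_1+F_{12}v_2+L_1y,\qquad
\mat{\eta_1\\\eta_2}:=F_{21}v_1+F_{22}v_2+L_2y,
\]
where $F_{ij}:=K_{ij}-X_i^T(A_{ij}Y_j+B_iM_j)-L_iC_jY_j$. The right upper block of
$F_{22}$ is $Q_2A_{22}-Q_2A_{22}=0$. Every other block of the $F_{ij}$ can be
assigned freely through its own block $\bar K_{kl}$. In view of the zeros in $M_2$
and $L_2$, we obtain exactly all policies in this way. Multiplying out
\eqref{bold} gives
\[
\mat{\AB_{11}&\AB_{12}&\BB_1\\\AB_{21}&\AB_{22}&\BB_2\\\CB_1&\CB_2&\DB}
\mat{\xi_1\\\xi_2\\w_p}=
\mat{\col(\dot x,\;X_1\dot x+\eta_0)\\
\col(z,\;Q_2z+\eta_1,\;Q_3z+\eta_2)\\z_p}.
\]
Hence the matrices in \eqref{syn} are those of the forms \eqref{Phi} built from
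\eqref{ss}.
\end{proof}

Both parts of Theorem~\ref{main} now concern the same forms \eqref{Phi}, and
\eqref{pol} has the same pattern as \eqref{ctrl}. The proof consists in matching
\eqref{sa} with \eqref{ss}.

\subsection{Comparison of proofs}\label{sec:comp}

Several ingredients are not new. The matrices $F_{ij}$ reflect the additive part
of the classical parameter transformation. The vectors \eqref{test} are generated
by the factors of \citet{scherer1997} and \citet{rs2020}. The form of $\Xc_1$ in
\eqref{cert} is standard; compare \citet{masubuchi1998}. The scaling in
\eqref{cert} is a particular member of the family in \citet[Appendix~A]{rs2020},
where one also finds the idea of making $T_1,T_2$ invertible by perturbation and
of choosing $\De_c$ to cancel off-diagonal terms.

The saving lies in the steps that disappear. For necessity, the earlier proof
enlarges all three controller dimensions and invokes a full-rank factorization
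of $\Xc_1$. It then perturbs $\Pc$ in two rounds to meet three invertibility and
two rank conditions, and transfers these to the factor by block inversion. We
replace all of this by the explicit correction \eqref{corr} and a shift of $X_1$
by $\eps I$. The two inverses related to $\Pc$ that we need exist automatically.
For sufficiency, the earlier proof inverts the scaling blockwise, solves the
parameter transformation for the controller, and has to verify the zero pattern
of the solution. Here the controller is \eqref{K}, and its pattern is that of
the policy.

\section{Conclusion}

We have proved the lifted $\Hz$-gain-scheduling theorem of \citet{rs2020} by
comparing three scalar expressions for analysis and synthesis. Rank conditions
on the factors of the Lyapunov matrix and the scaling are not needed for
necessity, because strictness can be restored within the synthesis variables.
It would be of interest to see whether this also shortens the proofs for nested
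systems in \citet{rs2024}.

\appendix
\numberwithin{equation}{section}

\section{Proof of Theorem~\ref{main}}\label{app}

The matrix $Z$ is kept fixed in both directions. We suppress the argument
$V\in\mathbf V$ of $\De_l,\De_c,\De_{lc}$.

\medskip\noindent\textit{Necessity.}
Let (i) hold. The controller dimensions are arbitrary, and empty blocks are
allowed. Partition
\[
\Xc_1=\mat{X_1&U^T\\U&\star},\qquad
\Pc=\mat{Q_3&S_1^T&S_2^T\\S_1&\star&\star\\S_2&\star&R}
\]
according to $(x,x_c)$ and $(w,w_1,w_2)$. In either space, $E:=\col(I,0)$ denotes
the embedding of the plant component.

\step{1}{The variables \eqref{var}}
Since $\Pc\in\mathbf P$, we have
\begin{equation}\label{pos}
v^T\Pc\De_{lc}v>0\quad\text{for all }v\neq0.
\end{equation}
Thus $\Pc$ is invertible. So is $R$, because \eqref{pos} reads
$v_2^TR\De^c_{22}v_2>0$ for $v=\col(0,0,v_2)$. With $J:=\col(I,0,-R^{-1}S_2)$ we get
$\Pc J=\col(Q_2,S_0,0)$ for the symmetric matrix $Q_2:=Q_3-S_2^TR^{-1}S_2$ and some
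$S_0$. Put $Y_1:=E^T\Xc_1^{-1}E\succ0$, $\Qa_1:=E^T\Pc^{-1}E$ and
\begin{equation}\label{test}
x_e:=\Xc_1^{-1}Ep+Eq,\qquad w_e:=\Pc^{-1}Ea+Jb+Ec.
\end{equation}
The plant components of these vectors are \eqref{xw}. For all $f,f_c,g,g_1,g_2$,
\begin{equation}\label{idn}
\begin{aligned}
x_e^T\Xc_1\col(f,f_c)&=p^Tf+q^T(X_1f+U^Tf_c),\\
w_e^T\Pc\col(g,g_1,g_2)&=a^Tg+b^T(Q_2g+S_0^Tg_1)+c^T(Q_3g+S_1^Tg_1+S_2^Tg_2).
\end{aligned}
\end{equation}
Let exactly one of $a,b,c$ be nonzero, so that $w_e\neq0$, and take
$\col(g,g_1,g_2)=\De_{lc}w_e$. In the case of $b$ we have $g_1=0$ by triangularity of
$\De_c$, and in the case of $c$ we have $g_1=g_2=0$. Therefore \eqref{pos} gives
\[
a^T\De_l\Qa_1a>0,\qquad b^TQ_2\De_lb>0,\qquad c^TQ_3\De_lc>0,
\]
respectively. Hence $\Qa_1\in\mathbf P_d$ and $Q_2,Q_3\in\mathbf P_p$. In
particular, $\Qa_1$ is invertible.

\step{2}{A policy from the controller}
Feed \eqref{test} and $w_p$ into the closed loop. In \eqref{test}, $x_c$ depends
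only on $p$, $w_1$ only on $a$, and $w_2$ only on $(a,b)$. By \eqref{ctrl}, the
controller output $u$ and
\[
\eta_0:=U^T\dot x_c,\qquad \eta_1:=S_0^Tz_1,\qquad \eta_2:=S_1^Tz_1+S_2^Tz_2
\]
thus form a policy, for which \eqref{ss} equals \eqref{sa} by \eqref{idn}. Since
\eqref{ana} is strict and $x,w$ are components of $x_e,w_e$, there is some
$\delta>0$ such that
\begin{equation}\label{margin}
\Phi_1\leq-\delta\big(|x|^2+|w|^2\big),\qquad
\Phi_2\leq-\delta\big(|x|^2+|w|^2+|w_p|^2\big)
\end{equation}
for all $p,q,a,b,c,w_p$.

\step{3}{Absorbing the cross terms}
Keep $u$, and hence all plant signals, and pass to the policy with
\begin{equation}\label{corr}
\eta_0+\delta Y_1p,\qquad \eta_1+\delta\Qa_1a,\qquad \eta_2+\delta(\Qa_1a+b)
\end{equation}
in place of $\eta_0,\eta_1,\eta_2$. The forms $\sigma:=|Y_1p|^2+|q|^2$ and
$\rho:=|\Qa_1a|^2+|b|^2+|c|^2$ are positive definite in $(p,q)$ and $(a,b,c)$.
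Expanding the squares of \eqref{xw} shows that $2s_1$ and $2s_2$ increase by
\[
2\delta q^TY_1p=\delta\big(|x|^2-\sigma\big)\quad\text{and}\quad
2\delta\big(b^T\Qa_1a+c^T(\Qa_1a+b)\big)=\delta\big(|w|^2-\rho\big),
\]
respectively. For the new policy, \eqref{margin} therefore becomes
\[
\Phi_1\leq-\delta\big(|Y_1p+q|^2+\rho\big),\qquad
\Phi_2\leq-\delta\big(\sigma+\rho+|w_p|^2\big).
\]
Finally, replace $X_1$ by $X_1+\eps I$ in \eqref{ss}, with $\eps>0$. This subtracts
$\eps|q|^2$ from $\Phi_1$ and makes it negative definite, while $\Phi_2$ stays
negative definite if $\eps$ is small. The policy is now feasible, and
Lemma~\ref{lem} gives (ii).

\medskip\noindent\textit{Sufficiency.}
Let (ii) hold, and take a feasible policy from Lemma~\ref{lem}.

\step{1}{Lyapunov matrix and scaling}
As $\Qa_1\in\mathbf P_d$, the inverse $Q_1:=\Qa_1^{-1}$ exists. The left upper block
of the first inequality in \eqref{syn} is $-\XB+\CB_1^TZ^{-1}\CB_1\prec0$. Hence
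$\XB\succ0$, which means $Y_1\succ0$ and $T_0:=X_1-Y_1^{-1}\succ0$. We may assume that
\[
T_1:=Q_2-Q_1\quad\text{and}\quad T_2:=Q_3-Q_2
\]
are invertible. Indeed, for all small $\eps>0$, passing to $Q_2+\eps I$ and
$Q_3+2\eps I$ achieves this and preserves both \eqref{var} and feasibility of the
policy. Define the symmetric matrices
\begin{equation}\label{cert}
\Xc_1:=\mat{X_1&-T_0\\-T_0&T_0},\qquad
\Pc:=\mat{Q_3&-T_1&-T_2\\-T_1&T_1&0\\-T_2&0&T_2}.
\end{equation}
Then $\Xc_1\succ0$, since $T_0\succ0$ has the Schur complement $Y_1^{-1}\succ0$. The
relations
\begin{equation}\label{coord}
x_e=\mat{x\\x_c}:=\mat{Y_1p+q\\Y_1p},\qquad
w_e=\mat{w\\w_1\\w_2}:=\mat{\Qa_1a+b+c\\\Qa_1a\\\Qa_1a+b}
\end{equation}
define bijections $(p,q)\mapsto x_e$ and $(a,b,c)\mapsto w_e$. We have
$\Xc_1x_e=\col(p+X_1q,\,-T_0q)$ and
$\Pc w_e=\col(a+Q_2b+Q_3c,\,-T_1(b+c),\,-T_2c)$, that is,
\begin{equation}\label{ids}
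\begin{aligned}
x_e^T\Xc_1\col(f,f_c)&=p^Tf+q^T(X_1f-T_0f_c),\\
w_e^T\Pc\col(g,g_1,g_2)&=a^Tg+b^T(Q_2g-T_1g_1)+c^T(Q_3g-T_1g_1-T_2g_2).
\end{aligned}
\end{equation}

\step{2}{The controller from the policy}
Given $(x_c,w_1,w_2,y)$, evaluate the policy at $p=Y_1^{-1}x_c$, $a=Q_1w_1$,
$b=w_2-w_1$ and $y$. Let the controller return $u$ and
\begin{equation}\label{K}
\dot x_c:=-T_0^{-1}\eta_0,\qquad z_1:=-T_1^{-1}\eta_1,\qquad
z_2:=T_2^{-1}(\eta_1-\eta_2).
\end{equation}
By \eqref{pol}, $u$ and $z_1$ depend on $(x_c,w_1)$ only, as required in
\eqref{ctrl}. By \eqref{ids}, the expressions \eqref{sa} equal \eqref{ss} in the
coordinates \eqref{coord}. Feasibility of the policy thus yields \eqref{ana}.

\step{3}{The scheduling function}
It remains to ensure $\Pc\in\mathbf P$. Choose
\begin{equation}\label{Dc}
\De_c:=\mat{T_1&0\\0&T_2}^{-1}
\mat{Q_2\De_l+\De_l^TQ_1&0\\-\He[Q_2\De_l]&Q_3\De_l+\De_l^TQ_2},
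\end{equation}
which is lower block-triangular and affine in $V$. Write any $w_e\neq0$ as in
\eqref{coord} and let $\col(g,g_1,g_2):=\De_{lc}w_e$. Then
\begin{align*}
g&=\De_l(\Qa_1a+b+c),\\
Q_2g-T_1g_1&=Q_2\De_l(b+c)-\De_l^Ta,\\
Q_3g-T_1g_1-T_2g_2&=Q_3\De_lc-\De_l^T(a+Q_2b).
\end{align*}
All cross terms cancel in \eqref{ids}, and \eqref{var} gives
\[
w_e^T\Pc\De_{lc}w_e=a^T\De_l\Qa_1a+b^TQ_2\De_lb+c^TQ_3\De_lc>0.
\]
Hence $\Pc\in\mathbf P$. This proves (i) with $n^c=n^s$ and $r_1^c=r_2^c=r^s$.
\hfill$\blacksquare$

\end{document}
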